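# LOG-CONCAVE SOURCES RESIST GENERATIVE ATTACKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An attacker who has seen $m$ observations of a source must present $n>m$ observations to an authenticator that holds $k$ observations of its own. Mor et al. (2020) solved this game for IID Gaussian sources. They found that authentication becomes reliable as the dimension $d$ grows, and suggested that other high-dimensional sources behave alike. We prove this for every source whose identity is observed through additive log-concave noise. For all $m,n,k$ and a sufficiently diffuse prior, a likelihood ratio test has error at most $\exp(-c\,d\min\{\Lambda,\Lambda^2\})$ against every attacker, where $\Lambda=\log\frac{n(m+k)}{m(n+k)}$ and $c>0$ is universal. This is the Gaussian exponent up to the constant, so in this sense Gaussian sources are the easiest to impersonate. The result needs no independent features, symmetry, smoothness or sufficient statistic, and it covers $k=1$ and $n=m+1$. For observations that are dependent in time, we determine the error exponent up to a constant factor whenever it is at least of order $d$. We also give an attack that nearly matches our guarantee for large samples, and we show that the guarantee fails for a mixture of two Gaussians. The proofs rest on two new inequalities: a sharp bound on the variance of conditional information, and a second-order entropy power inequality for learning curves.

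## 1 INTRODUCTION

A generative model can turn a few leaked images of a person, or a short record of a sensor, into many more. A system that authenticates by such data therefore needs to know how much data to ask for. Mor et al. (2020) made this question precise as a game with three finite samples: $m$ observations leaked to the attacker, $n$ presented for authentication, and $k$ stored at registration. Neither player is restricted in any other way.

Their solution for Gaussian sources is encouraging. In high dimension, the authenticator wins once $n$ slightly exceeds $m$, even if it has seen less data than the attacker. But the solution uses Gaussian structure throughout: both players reduce their data to a sample mean, whose law is spherically symmetric after whitening. For other sources, an attacker might exploit skewness, edges of the support or dependence between features. Mor et al. left open both the non-Gaussian case and the non-IID case.

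Our aim is to find out whether the Gaussian conclusions hold in general. We start from the fact that a forged sample cannot predict the registration sample better than the leak from which it was made. A genuine sample does predict it better, by some number $\Delta$ of nats on average. Two obstacles stand between this fact and a security guarantee. First, the prediction score depends on every coordinate of $n+k$ observations, so its fluctuations could hide $\Delta$. Second, $\Delta$ is a second difference of the learning curve of the source. When $k$ and $n-m$ are small, bounds on the rate of learning do not show that it is even positive.

We overcome both obstacles for log-concave sources. The score fluctuates by only $O(\sqrt d)$, where $d$ is the dimension of the identity, whatever the number, size and temporal dependence of the observations. For IID observations, $\Delta$ is at least a universal fraction of its Gaussian value at every triple $(m,n,k)$. Together these facts extend the Gaussian guarantee to the whole class, up to a constant factor in the exponent. Two attacks then mark the limits of the result. The first shows that the Gaussian threshold for $n-m$ is correct, up to a logarithm, for every log-concave source when the samples are large. The second shows that smoothness and light tails cannot replace log-concavity.

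## 2 PROBLEM STATEMENT

As an example, suppose that a face is summarized by $d$ identity features, and that each image perturbs these features and adds further nuisance coordinates. The perturbations may be bounded, skewed and strongly dependent. In a video they also persist from frame to frame. We now define a game that allows all of this.

**Notation.** A source is a vector $\theta\in\mathbb R^d$, and $\Theta$ is a random source with prior density $Q$. Observations lie in $\mathbb R^D$ with $D\ge d$, and we identify $\mathbb R^d$ with the first $d$ coordinates of $\mathbb R^D$. We write $p$ for densities, $h$ for differential entropy and $I(\cdot\,;\cdot)$ for mutual information. Logarithms are natural. A density is *log-concave* if it equals $e^{-w}$ for a convex function $w$, which may take the value $+\infty$.

**The Authentication Game.** Fix $n>m\ge1$ and $k\ge1$. Given $\Theta$, three independent recordings are drawn: a registration sample $A$ of length $k$, a genuine test sample $X$ of length $n$, and a leaked sample $Y$ distributed as the first $m$ observations of $X$. An attacker $\mathcal G$ is any randomized map from $Y$ to a sample of length $n$. An authenticator is a function $\mathcal D(a,x)\in\{0,1\}$, where $1$ means acceptance. Both players know the model and the prior. The *error of the game* is

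$$\mathcal E=\inf_{\mathcal D}\sup_{\mathcal G}\ \tfrac12\Big(\Pr[\mathcal D(A,X)=0]+\Pr[\mathcal D(A,\mathcal G(Y))=1]\Big).\tag{2.1}$$

The game value of Mor et al. (2020) is $1-\mathcal E$. With their ratios $\delta=m/n$ and $\rho=m/k$, we define

$$\Delta=I(A;X)-I(A;Y),\qquad \Lambda=\log\frac{1+\rho}{\delta+\rho}=\log\frac{n(m+k)}{m(n+k)}.\tag{2.2}$$

**Log-concave sources.** The game is *log-concave* if $(\Theta,A,X)$ has a log-concave joint density. This holds if $Q$ is log-concave and each recording has the form $(\theta+N_1,\theta+N_2,\dots)$, where the noise sequence is independent of $\Theta$ and has a log-concave joint density. Nondegenerate linear processes with log-concave innovations are examples. The game is *IID log-concave* if moreover all the $N_i$ are independent with a common density $f$ on $\mathbb R^D$. Gaussian, Laplace, logistic and exponential noise qualify, and so does uniform noise on any convex body.

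## 3 RELATED WORK

**Generative attacks:** Mor et al. (2020) introduced the game, expressed the optimal attack as the minimizer of an $\ell_1$ distance, and solved the IID Gaussian case with a flat prior. Their Gaussian solution is exact. Our bounds lose constant factors in the exponent, but hold for a nonparametric class of noise laws.

**Sample amplification:** Axelrod et al. (2020) study the forging of extra samples against a verifier that knows the source. They obtain the threshold $n-m\asymp m/\sqrt d$ for Gaussians, and ask what happens if the verifier has only samples. Axelrod et al. (2024) prove general lower bounds for models with independent coordinates and treat several other models individually. Bansal et al. (2026) consider classes defined by Boolean functions. In contrast, our authenticator may hold a single observation, and the coordinates may be dependent. The attack in Sec. 4.3 uses the shuffling method of Axelrod et al. (2020; 2024). Our contribution there is the density from which the extra observations are drawn.

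**Likelihood ratio authentication:** The use of hypothesis testing to bound impersonation is classical (Maurer, 2000), and our score is the usual same-identity likelihood ratio (Prince & Elder, 2007). The change of measure that we apply to forged samples is the one behind the competitive optimality of Shannon codes (Cover & Thomas, 2006). The new ingredient is control of the mean and the fluctuations of the score.

**Concentration of information:** Bobkov & Madiman (2011) showed that $-\log p(U)$ concentrates when $U$ is log-concave. The sharp variance bound is due to Nguyen (2013) and Wang (2014), and the sharp exponential bound to Fradelizi et al. (2016). Conditional information can be treated as a difference of joint and marginal information (Hsieh & Cevher, 2018), but the resulting bound involves the dimension of the conditioning variable. Theorem 4.2 removes this dependence. For the uniform law on a convex body, its variance bound already follows from Fradelizi et al. (2020, Corollary 5.4). Lemma B.1 is a moment inequality of the type of Borell (1973), which we prove by the perspective argument of Fradelizi et al. (2016).

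**Monotonicity in the sample size:** Entropy increases along the central limit theorem (Artstein et al., 2004; Madiman & Barron, 2007), and the variance of the Pitman estimator times the sample size is nonincreasing (Kagan et al., 2014). These results control first differences in the sample size, whereas our game requires a second difference. To bound it we use the flat-prior predictive density studied by Liang & Barron (2004) and the entropy inequality for sums of Kaimanovich & Vershik (1983).

## 4 THEORETICAL RESULTS

Sec. 4.1 relates the error of any log-concave game to $\Delta$. Sec. 4.2 contains the main result, the Gaussian guarantee for all IID log-concave sources. Sec. 4.3 gives a nearly matching attack, and Sec. 4.4 shows what fails without log-concavity. Complete proofs are in the appendix.

### 4.1 Characterizing the error of a log-concave game

The first theorem allows dependence in time. For a collection $S$ of recordings, let $\beta_S(\theta,\theta')=\int\sqrt{p(s|\theta)p(s|\theta')}\,ds$ be the Bhattacharyya coefficient, and put

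$$\Psi_S=\iint\sqrt{Q(\theta)Q(\theta')}\,\beta_S(\theta,\theta')\,d\theta\,d\theta'.$$

**Theorem 4.1.** *In a log-concave game, let $\mathcal D^*$ accept exactly when*

$$\ell(a,x):=\log\frac{p(a|x)}{p(a)}>I(A;X)-\frac\Delta2,\tag{4.1}$$

*where samples with $p(x)=0$ are rejected. Then*

$$\frac14e^{-\Delta}\ \le\ \mathcal E\ \le\ \exp\left(-\min\left\{\frac{\Delta^2}{288\,d},\ \frac{\Delta}{36}\right\}\right).\tag{4.2}$$

*The upper bound holds for each of the two error probabilities of $\mathcal D^*$, against every attacker. Moreover,*

$$\left|\Delta-\log\frac{\Psi_Y\,\Psi_{A,X}}{\Psi_X\,\Psi_{A,Y}}\right|\le0.8\,d.\tag{4.3}$$

Authentication is therefore reliable when $\Delta\gg\sqrt d$. When $\Delta\ge d$, the exponent $\log(1/\mathcal E)$ is within a universal factor of $\Delta$. In that range both players have explicit strategies that are optimal up to this factor. The authenticator uses $\mathcal D^*$, and the attacker keeps the leak and continues it by sampling from the posterior predictive distribution.

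The proof (see Sec. B) uses Bayes' rule to write $\ell(A,X)$ as a signed sum of four log-densities of $\Theta$: the prior and three posteriors. The following theorem controls each of them.

**Theorem 4.2.** *Let $(U,R)$ have a log-concave density on $\mathbb R^d\times\mathbb R^{d'}$, where $d'\ge0$ is arbitrary. Put $J=-\log p(U|R)$ and $h=h(U|R)$. Then $\operatorname{Var}(J)\le d$, and for $|s|<1$,*

$$\log\mathbb E\,e^{s(J-h)}\le d\,\big(-|s|-\log(1-|s|)\big).\tag{4.4}$$

*In addition,*

$$h\ \le\ \log\mathbb E\Big(\int\sqrt{p(u|R)}\,du\Big)^2\ \le\ h+d\log(4/e).\tag{4.5}$$

Independent exponential coordinates attain the variance bound, and attain Eq. 4.4 for $s>0$. The known unconditional results control $J$ for each fixed value of $R$. Theorem 4.2 says that the variation of the posterior entropy with $R$ fits within the same bound.

### 4.2 The IID case

For IID observations we obtain a guarantee that does not depend on the noise law.

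**Theorem 4.3.** *Consider an IID log-concave game, and let $\Sigma$ be the covariance of the first $d$ noise coordinates. Suppose that $Q=e^{-\Phi}$, where $\Phi\in C^2(\mathbb R^d)$ satisfies $0\preceq\nabla^2\Phi\preceq K$ for a matrix $K$ with*

$$\operatorname{tr}(K\Sigma)\le md\Lambda/1000.\tag{4.6}$$

*Then $d\Lambda/1000\le\Delta\le2d(\Lambda+1)$. Consequently, for a universal constant $c>0$,*

$$\frac14e^{-2d(\Lambda+1)}\ \le\ \mathcal E\ \le\ \exp\big(-c\,d\min\{\Lambda,\Lambda^2\}\big),\tag{4.7}$$

*and $\mathcal D^*$ achieves the upper bound.*

Eq. 4.6 says that the prior is diffuse. It holds for $Q=\mathcal N(0,\sigma^2I_d)$ once $\sigma$ is large enough, and the flat prior is the limit $\sigma\to\infty$. The proof gives $c=3\cdot10^{-9}$, so the theorem describes scaling and is not a usable numerical certificate. The scaling cannot be improved within the class.

**Corollary 4.4.** *Let $\mathcal E_{\rm Gauss}$ be the error of the flat-prior Gaussian game with the same $d,m,n,k$. Every game in Theorem 4.3 satisfies $\mathcal E\le(4\,\mathcal E_{\rm Gauss})^{2c}$. For Gaussian noise on $\mathbb R^d$ and $Q=\mathcal N(0,\sigma^2I_d)$, we have $\liminf_{\sigma\to\infty}\mathcal E\ge\mathcal E_{\rm Gauss}$.*

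Three features of the Gaussian solution thus extend to all these sources. First, the guarantee depends on the sample sizes only through $\delta$ and $\rho$, and for $\Lambda\ge1$ the true exponent is $\Theta(d\Lambda)$ whatever the noise. Second, the error decays exponentially in the dimension $d$ of the identity, uniformly in the dimension $D$ of an observation. Third, the authenticator can win with far less data than the attacker. For example, if $k=1$ and $n=m+1$, then $\Lambda\ge(m+1)^{-2}$. One registered observation then exposes one forged observation as soon as $d\gg m^4$.

The proof (see Sec. C) studies the learning curve. Let $h_j$ be the expected entropy of the flat-prior posterior after $j$ observations, that is, of the density proportional to $\theta\mapsto\prod_{i\le j}f(N_i-\theta)$. Up to a correction for the prior, $\Delta$ is a sum of $k(n-m)$ second differences of this sequence. We bound every one of them.

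**Theorem 4.5.** *For every log-concave $f$ and every $j\ge2$,*

$$h_{j-1}-2h_j+h_{j+1}\ \ge\ \frac{d}{410\,j^2}.\tag{4.8}$$

For Gaussian noise the left side is $\frac d2\log\frac{j^2}{j^2-1}$, so the order is correct. The proof first shows that $j$ times the second difference bounds the entropy gained by adding an independent posterior error to a predicted observation. If that gain were too small, adding 200 such errors would also gain little. The entropy power inequality rules this out.

### 4.3 A matching attack

If $k\ge m$ and $n\le2m$, then $\Lambda\ge(n-m)/(4m)$. Theorem 4.3 then gives reliable authentication when $n-m\gg m/\sqrt d$. For large leaks, no log-concave source does much better.

**Theorem 4.6.** *There is a universal constant $C$ such that every IID log-concave game, with any $k$, satisfies*

$$\mathcal E\ \ge\ \frac12-C\left(\frac{(n-m)\sqrt d\,\log(2d)}{m}+\frac{d\log^2(2d)}{m}\right).\tag{4.9}$$

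Hence, for a diffuse prior, large $d$ and $k\ge m\gg d\log^2d$, the number of observations that can be forged is $m/\sqrt d$ up to a factor $O(\log d)$, for every log-concave noise law.

The proof (see Sec. D) uses half of the leak to build a cautious estimate of the source density. At each point, the estimate is a lower quantile of the density values suggested by an inflated posterior. It therefore rarely proposes points that the source could not have produced. Samples from it are shuffled into the other half of the leak.

### 4.4 Authentication failure without log-concavity

One might expect high dimension to help for any well-behaved noise. It does not, even for a sensor that switches at random between two noise levels.

**Theorem 4.7.** *Let $D=d$, and let the noise be IID with law $\frac12\mathcal N(0,I_d)+\frac12\mathcal N(0,\frac12I_d)$. For every prior, every $k$ and every $m\ge3$,*

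$$\mathcal E\ \ge\ \frac12-\frac{n-m}{\sqrt m}-m^2e^{-d/512}.\tag{4.10}$$

If $n-m\ll\sqrt m$, the authenticator stays near chance as $d$ and $k$ tend to infinity. The reason (see Sec. E) is that the total precision of a recording is random. The attacker can present an ordinary leak of length $m$ as a slightly unlucky recording of length $n$. Theorem 4.2 excludes this much variation in posterior entropy for log-concave sources.

## 5 CONSEQUENCES FOR AUTHENTICATOR DESIGN

**The score:** The statistic in Eq. 4.1 is the Neyman–Pearson statistic against an impostor who presents genuine data of an unrelated source. By Theorem 4.1 it also resists generative attacks, provided that the threshold is set close to the typical genuine score. The leak size $m$ enters only through this threshold. Computing the score requires three integrals of log-concave functions on $\mathbb R^d$, a task with randomized polynomial-time algorithms in the standard oracle model (Lovász & Vempala, 2006).

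**Decoders:** Suppose that recordings are generated by $X_t=\varphi_t(X_1,\dots,X_{t-1},\theta+N_t)$, where each $\varphi_t$ is known and injective in its last argument. Both players can recover $\theta+N_t$, and samples outside the range of the decoder can be rejected. The error of the game is therefore unchanged. All our results apply to such nonlinear autoregressive sources, for which log-concavity is needed only in the latent space.

## 6 CONCLUSIONS

We showed that the security of Gaussian sources against generative attacks extends to every IID log-concave source, at all sample sizes and up to a universal constant in the exponent. For dependent observations, one information quantity determines the exponent whenever that quantity is at least the dimension. A mixture of two Gaussians shows that an assumption on the shape of the noise is necessary.

Several questions remain. Our constants are poor, and we do not know whether the Gaussian exactly minimizes the left side of Eq. 4.8. We have not determined the order of the authenticator's advantage when $d\Lambda^2\ll1$. When $k\ll m$ or $m\ll d$, our guarantee is tight for the class, but the threshold of an individual source is open. Finally, Theorem 4.3 does not cover identities that change the shape of the noise.

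## A INTRODUCTION TO THE APPENDIX

Sec. B proves Theorems 4.2 and 4.1. Sec. C proves Theorem 4.5, Theorem 4.3 and Corollary 4.4. Secs. D and E analyze the two attacks. We use the following standard facts.

**(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973). A log-concave density is at most $e^{b'-b|x|}$ for some $b>0$ and $b'$, and it has finite entropy and moments.

**(F2)** If $U\in\mathbb R^d$ has density proportional to $e^{-w}$ with $w$ convex, then $\mathbb E\,w(U)\le\inf w+d$ (Fradelizi et al., 2016, Corollary 4.5).

**(F3)** The $d$-th root of the volume of the parallel $d$-dimensional sections of a convex set is concave on its support (Brunn–Minkowski).

**(F4)** A sum of $l$ independent vectors in $\mathbb R^d$, each with entropy $h$ and finite variance, has entropy at least $h+\frac d2\log l$. This is the entropy power inequality (Cover & Thomas, 2006).

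**(F5)** Let $\mu$ be a log-concave probability measure and $C$ a symmetric convex set with $\mu(C)=z>0$. For $\lambda\ge1$, we have $1-\mu(\lambda C)\le z\big(\frac{1-z}{z}\big)^{(\lambda+1)/2}$ (Borell, 1974).

**(F6)** For densities $p,q$, we have $\|\sqrt p-\sqrt q\|_2^2\le\mathrm{KL}$, $\ 2\,\mathrm{TV}^2\le\mathrm{KL}\le\log(1+\chi^2)$, and $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Chapter 2).

We also use that every attacker $\mathcal G$ certifies $\mathcal E\ge\frac12(1-\mathrm{TV})$, where TV is the total variation distance between the laws of $(A,X)$ and $(A,\mathcal G(Y))$.

## B ADDITIONAL THEOREMS AND PROOFS FOR SEC. 4.1

### B.1 Notation and definitions

Let $(U,R)$ have density $e^{-w(u,r)}$ with $w$ convex, and let $\xi$ be an independent exponential variable of mean one. Define

$$L=w(U,R)+\xi,\qquad v(r,t)=\operatorname{vol}_d\{u:w(u,r)\le t\},\qquad G=\log v(R,L).$$

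The triple $(U,R,L)$ has density $e^{-t}$ on the set $\{w(u,r)\le t\}$. Hence $(R,L)$ has density $v(r,t)e^{-t}$, and given $(R,L)$ the vector $U$ is uniform on a set of volume $e^G$. We write $w_0(r)=\inf_uw(u,r)$ and $\phi(\lambda)=(1+\lambda)\log(1+\lambda)-\lambda$.

### B.2 Technical lemmas

**Lemma B.1.** *For every $\lambda>-1$, we have $\log\mathbb E\,e^{\lambda G}\le\lambda\,\mathbb EG+d\,\phi(\lambda)$.*

*Proof.* By (F3), the function $\varrho=v^{1/d}$ is concave on the convex set $\Omega=\{v>0\}$. For $z>0$ let

$$M(z)=\int_\Omega\varrho(r,t)^ze^{-t}\,dr\,dt.$$

By (F1), on $\Omega$ the variable $t$ is bounded below, and $|r|$ and $\varrho$ grow at most linearly in $t$. So $M$ is finite, and hence differentiable, on $(0,\infty)$. We have $M(d)=1$, $\ d\,M'(d)=\mathbb EG$ and $M(d(1+\lambda))=\mathbb Ee^{\lambda G}$.

The function $(y,z)\mapsto z\log(y/z)$ is concave, and it is increasing in $y$. Thus $(\varrho(r,t)/z)^ze^{-t}$ is log-concave in $(r,t,z)$ on $\Omega\times(0,\infty)$. By (F1), $\log M(z)-z\log z$ is concave. Its tangent at $z=d$ gives

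$$\log M(z)-z\log z\le-d\log d+(z-d)\big(M'(d)-\log d-1\big).$$

Substituting $z=d(1+\lambda)$ proves the lemma. ∎

**Lemma B.2.** *Let $0<\gamma\le1$ and $p(r)>0$. The probability density proportional to $t\mapsto v(r,t)e^{-\gamma t}$ is supported on $[w_0(r),\infty)$ and has mean at most $w_0(r)+(d+1)/\gamma$. Furthermore,*

$$\mathbb EG\le h\le\mathbb EG+\log(d+1).\tag{B.1}$$

*Proof.* The density in question is that of $w(\tilde U,r)+\xi/\gamma$, where $\tilde U$ is independent of $\xi$ and has density proportional to $e^{-\gamma w(\cdot,r)}$. The first claim follows from (F2).

Since $\mathbb EG=h(U|R,L)$, we have

$$0\le h-\mathbb EG=I(U;L|R)=h(L|R)-h(\xi)=h(L|R)-1.$$

Given $R$, the variable $L-w_0(R)$ is nonnegative with mean at most $d+1$. Its entropy is therefore at most $1+\log(d+1)$. ∎

**Lemma B.3.** *Let $0<\gamma<1$, $\ \lambda=1/\gamma-1$ and $0<s<1$. Then*

$$\log\mathbb E\Big(\int p(u|R)^\gamma\,du\Big)^{1/\gamma}\le\lambda h+d\,\phi(\lambda),\tag{B.2}$$

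$$\log\mathbb E\,e^{-sJ}\le-sh+d\,\phi(-s).\tag{B.3}$$

*Proof.* We first prove both bounds with an additive error $O(\log(d+1))$, whose constant depends only on $\gamma$ or $s$.

Fix $r$ with $p(r)>0$ and put $g(t)=v(r,t)e^{-\gamma t}$. Then $\int e^{-\gamma w(u,r)}du=\gamma\int g$. By Lemma B.2 and Markov's inequality, an interval of length $2(d+1)/\gamma$ carries at least half of $\int g$. Hölder's inequality on that interval gives

$$\Big(\int g\Big)^{1/\gamma}\le2^{1/\gamma}\Big(\frac{2(d+1)}{\gamma}\Big)^{\lambda}\int v(r,t)^{1+\lambda}e^{-t}\,dt.$$

Dividing by $p(r)$, we obtain a constant $C_\gamma$ such that

$$\Big(\int p(u|r)^\gamma du\Big)^{1/\gamma}\le C_\gamma(d+1)^\lambda\,\mathbb E[e^{\lambda G}\mid R=r].$$

Average over $R$, and apply Lemma B.1 and $\mathbb EG\le h$. This gives Eq. B.2 with the stated error.

Next, integrating $p(\cdot|R)$ over $\{u:w(u,R)\le L\}$ gives

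$$1\ge v(R,L)\,e^{-L}/p(R)=e^{G-J-\xi}.$$

So $e^{-sJ}\le e\cdot e^{-sG}$ on the event $\{\xi\le1\}$, which is independent of $J$. It follows that $(1-e^{-1})\,\mathbb Ee^{-sJ}\le e\,\mathbb Ee^{-sG}$. Lemma B.1 and Eq. B.1 now give Eq. B.3 with the stated error.

To remove the errors, apply these bounds to $l$ independent copies of $(U,R)$, whose joint density is again log-concave. The left sides, $h$ and $d$ are all multiplied by $l$, while the errors become $O(\log(ld+1))$. Divide by $l$ and let $l\to\infty$. ∎

### B.3 Proof of Theorem 4.2

Let $0<s<1$ and $\gamma=1-s$. By Jensen's inequality and Eq. B.2,

$$\log\mathbb Ee^{sJ}=\log\mathbb E\int p(u|R)^\gamma du\le\gamma\big(\lambda h+d\phi(\lambda)\big)=sh+d\big(-s-\log(1-s)\big).$$

For negative exponents, use Eq. B.3 together with

$$\phi(-s)=\sum_{i\ge2}\frac{s^i}{i(i-1)}\le\sum_{i\ge2}\frac{s^i}{i}=-s-\log(1-s).$$

This proves Eq. 4.4. Comparing the second-order terms at $s=0$ gives $\operatorname{Var}(J)\le d$.

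The upper bound in Eq. 4.5 is Eq. B.2 with $\gamma=\frac12$. The lower bound follows from Jensen's inequality, since $\int\sqrt{p(u|R)}\,du=\mathbb E[e^{J/2}|R]$. ∎

### B.4 Proof of Theorem 4.1

*Concentration of the score.* For a collection $S$ of recordings put $J_S=-\log p(\Theta|S)$, and put $J_\emptyset=-\log Q(\Theta)$. Since $A$ and $X$ are independent given $\Theta$, Bayes' rule gives, almost surely,

$$\ell(A,X)=J_\emptyset+J_{A,X}-J_A-J_X.\tag{B.4}$$

By (F1), Theorem 4.2 applies to each of the four terms. The right side of Eq. 4.4 is at most $ds^2$ when $|s|\le\frac12$. Hölder's inequality therefore yields

$$\mathbb E\,e^{s(\ell(A,X)-I(A;X))}\le e^{16ds^2}\qquad\text{for }|s|\le\tfrac18.\tag{B.5}$$

The same identity and bound hold for $\ell_m(A,Y)=\log\frac{p(A|Y)}{p(A)}$, whose mean is $I(A;Y)$.

*Forged samples.* Let $X'=\mathcal G(Y)$ for an arbitrary attacker. In the expression $p(A|X')$ we mean the genuine conditional density $p(a|x)$ evaluated at $(A,X')$, taken to be zero when $p(x)=0$. Given $(Y,X')$, the registration sample has density $p(\cdot|Y)$. Hence

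$$\mathbb E\,e^{\ell(A,X')-\ell_m(A,Y)}=\mathbb E\,\frac{p(A|X')}{p(A|Y)}\le1.$$

For $0\le s\le\frac19$, Hölder's inequality and Eq. B.5 for $\ell_m$ give

$$\mathbb E\,e^{s(\ell(A,X')-I(A;Y))}\le\Big(\mathbb E\,e^{\frac{s}{1-s}(\ell_m(A,Y)-I(A;Y))}\Big)^{1-s}\le e^{18ds^2}.\tag{B.6}$$

The threshold of $\mathcal D^*$ equals both $I(A;X)-\Delta/2$ and $I(A;Y)+\Delta/2$. By Eqs. B.5 and B.6 and Markov's inequality, each error probability is at most $\exp(-s\Delta/2+18ds^2)$. If $\Delta\le8d$, take $s=\Delta/(72d)$ to get $\exp(-\Delta^2/(288d))$. Otherwise take $s=\frac19$ to get at most $\exp(-\Delta/36)$.

*The lower bound.* Let the attacker keep $Y$ and draw the remaining observations from $p(x_{m+1},\dots,x_n\mid(x_1,\dots,x_m)=Y)$. The KL divergence from the genuine law of $(A,X)$ to the forged law is

$$I(A;X_{m+1},\dots,X_n\mid X_1,\dots,X_m)=\Delta.$$

By (F6), $\mathcal E\ge\frac14e^{-\Delta}$.

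*The formula for $\Delta$.* Taking expectations in Eq. B.4 and in its analogue for $Y$ gives

$$\Delta=h(\Theta|Y)-h(\Theta|X)-h(\Theta|A,Y)+h(\Theta|A,X).\tag{B.7}$$

Expanding the square shows that $\mathbb E(\int\sqrt{p(\theta|S)}\,d\theta)^2=\Psi_S$. By Eq. 4.5, each difference $\log\Psi_S-h(\Theta|S)$ lies in $[0,d\log(4/e)]$. Eq. B.7 has two terms of each sign, and $2\log(4/e)<0.8$. This proves Eq. 4.3. ∎

## C ADDITIONAL THEOREMS AND PROOFS FOR SEC. 4.2

### C.1 Notation and definitions

Let $N,N_1,N_2,\dots$ be independent with density $f$, and write $N^j=(N_1,\dots,N_j)$. Let $T\in\mathbb R^d$ consist of the first $d$ coordinates of $N_1$, and define the residuals

$$R_j=(N_1-T,\dots,N_j-T).$$

After dropping the $d$ zero coordinates of $R_j$, the map $N^j\mapsto(T,R_j)$ is a volume-preserving linear bijection. So $(T,R_j)$ is log-concave. Given $R_j=(r_1,\dots,r_j)$, the density of $T$ is proportional to $\prod_if(r_i+t)$. This is the flat-prior posterior up to a reflection and a shift, and therefore $h_j=h(T|R_j)$.

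Put $\alpha_j=h_j-h_{j+1}$, and define the predictive density

$$q_j(x|x_1,\dots,x_j)=\frac{\int f(x-\theta)\prod_if(x_i-\theta)\,d\theta}{\int\prod_if(x_i-\theta)\,d\theta}.$$

It is symmetric in $x_1,\dots,x_j$, and it is unchanged when all its arguments are shifted by the same vector of $\mathbb R^d$. The conditional density of $N-T$ given $R_j$ is $q_j(\cdot|R_j)$.

### C.2 Technical lemmas

**Lemma C.1.** *For $j\ge1$ and $j\ge2$ respectively,*

$$\alpha_j=h(N-T|R_j)-h(N)=\mathbb E\,\mathrm{KL}\big(f\,\|\,q_j(\cdot|N^j)\big),\tag{C.1}$$

$$\alpha_{j-1}-\alpha_j=\mathbb E\,\mathrm{KL}\big(q_j(\cdot|N^j)\,\|\,q_{j-1}(\cdot|N^{j-1})\big).\tag{C.2}$$

*In particular, $\alpha_j$ is nonnegative and nonincreasing.*

*Proof.* Since $R_{j+1}=(R_j,N_{j+1}-T)$, we have

$$\alpha_j=I(T;N-T|R_j)=h(N-T|R_j)-h(N).$$

By shift invariance, $h(N-T|R_j)=-\mathbb E\log q_j(N|N^j)$. This gives Eq. C.1. Subtracting two instances of it,

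$$\alpha_{j-1}-\alpha_j=I(N-T;R_j|R_{j-1})=\mathbb E\,\mathrm{KL}\big(q_j(\cdot|R_j)\,\|\,q_{j-1}(\cdot|R_{j-1})\big).$$

Shifting both densities by $T$ gives Eq. C.2. ∎

**Lemma C.2.** *For $1\le i\le j$,*

$$h_i-h_j\le d\log\frac{4j}{e\,i},\qquad\text{and}\qquad\alpha_j\le\frac{2.16\,d}{j}.\tag{C.3}$$

*Proof.* For $u\in\mathbb R^d$ let $\beta(u)=\int\sqrt{f(x)f(x+u)}\,dx$. Expanding the square and changing variables from $(t,r)$ to $x_l=r_l+t$ gives

$$\mathbb E\Big(\int\sqrt{p(t|R_j)}\,dt\Big)^2=\iiint\prod_{l\le j}\sqrt{f(r_l+t)f(r_l+t+u)}\;dr\,dt\,du=\int\beta(u)^j\,du.$$

By (F1), $\beta$ is log-concave, and $\beta(0)=1$. Hence $\beta(u)^i\le\beta(iu/j)^j$, and so $\int\beta^i\le(j/i)^d\int\beta^j$. Applying Eq. 4.5 twice,

$$h_i\le\log\int\beta^i\le d\log\frac ji+\log\int\beta^j\le d\log\frac ji+h_j+d\log\frac4e.$$

For the second claim take $i=\lceil(j+1)/2\rceil$, so that $(j+1)/i\le2$ and $j+1-i\ge j/2$. Since $\alpha$ is nonincreasing,

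$$\alpha_j\le\frac{h_i-h_{j+1}}{j+1-i}\le\frac{2\log(8/e)\,d}{j}\le\frac{2.16\,d}{j}.\qquad∎$$

**Lemma C.3.** *Under the hypotheses on $\Phi$ in Theorem 4.3,*

$$0\le h_j-h(\Theta\mid\Theta+N_1,\dots,\Theta+N_j)\le\frac{\operatorname{tr}(K\Sigma)}{2j}.$$

*Proof.* The observations are equivalent to $(\Theta+T,R_j)$, and $h(\Theta|\Theta+T,R_j)=h(T|\Theta+T,R_j)$. The difference in the lemma therefore equals

$$I(T;\Theta+T|R_j)=h(\Theta+T|R_j)-h(\Theta)\ge0.$$

Let $\bar T$ be the average of the first $d$ coordinates of $N_1,\dots,N_j$, minus its expectation. It has covariance $\Sigma/j$, and $T-\bar T$ is a function of $R_j$. Entropy is at most cross-entropy, so by Taylor's theorem

$$h(\Theta+T|R_j)\le h(\Theta+\bar T)\le\mathbb E\,\Phi(\Theta+\bar T)\le\mathbb E\,\Phi(\Theta)+\frac{\operatorname{tr}(K\Sigma)}{2j}.$$

The linear term vanishes because $\bar T$ is centered and independent of $\Theta$. Finally, $\mathbb E\,\Phi(\Theta)=h(\Theta)$. ∎

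### C.3 Proof of Theorem 4.5

Write $R=R_j$. Let $T,T',T_1,\dots,T_{200}$ be conditionally IID given $R$, with the whole collection independent of $N$. Define

$$B=N-T',\qquad S=T_1+\dots+T_{200}-T',\qquad b=I(T;B+T|R).$$

All entropies below are finite. Second moments bound them from above, and $h(N)$ or $h_j$ bounds them from below.

*Step 1: the second difference is at least $b/j$.* Put $Z=B+T$. Given $N^j$, which is equivalent to $(T,R)$, the vector $Z$ has density $q_j(\cdot-T|R)=q_j(\cdot|N^j)$. Let $N^{-i}$ denote $N^j$ with $N_i$ removed. By the chain rule and the independence of the $N_i$,

$$b\le I(Z;N^j)\le\sum_{i=1}^jI(Z;N_i|N^{-i})\le\sum_{i=1}^j\mathbb E\,\mathrm{KL}\big(q_j(\cdot|N^j)\,\|\,q_{j-1}(\cdot|N^{-i})\big).$$

The last step holds because the conditional law of $Z$ given $N^{-i}$ minimizes the expected divergence among all reference laws that depend only on $N^{-i}$. By symmetry and Eq. C.2, every summand equals $\alpha_{j-1}-\alpha_j$. Thus

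$$b\le j\,(\alpha_{j-1}-\alpha_j).\tag{C.4}$$

*Step 2: each further copy adds at most $b$.* Put $B_0=B$ and $B_i=B_{i-1}+T_i$. Data processing gives the Kaimanovich–Vershik inequality

$$h(B_i|R)-h(B_{i-1}|R)=I(T_i;B_i|R)\le I(T_i;B+T_i|R)=b.$$

We have $B_{200}=N+S$, and $h(B|R)=h(N)+\alpha_j$ by Eq. C.1. Summing over $i$,

$$I(S;S+N|R)=h(N+S|R)-h(N)\le\alpha_j+200\,b.\tag{C.5}$$

*Step 3: the total gain is large.* Let $\tilde N_1,\dots,\tilde N_j$ be fresh independent noise vectors, with associated pair $(\tilde T,\tilde R)$. Put $O=(S+\tilde N_1,\dots,S+\tilde N_j)$. The components of $O$ are IID given $(S,R)$, and $O$ is equivalent to $(S+\tilde T,\tilde R)$. Hence

$$j\,I(S;S+N|R)\ge I(S;O|R)=h(S|R)-h(\tilde T\mid S+\tilde T,\tilde R,R)\ge h(S|R)-h_j.$$

Given $R=r$, the vector $S$ is a sum of 201 independent vectors, each with entropy $h(T|R=r)$. By (F4), $h(S|R)\ge h_j+\frac d2\log201$. Combining this with Eqs. C.5 and C.3,

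$$200\,b\ge\frac dj\Big(\frac12\log201-2.16\Big)\ge\frac{0.49\,d}{j}.$$

So $b\ge d/(410j)$. Since $\alpha_{j-1}-\alpha_j=h_{j-1}-2h_j+h_{j+1}$, Eq. C.4 completes the proof. ∎

### C.4 Proofs of Theorem 4.3 and Corollary 4.4

*Proof of Theorem 4.3.* Define

$$\Delta_0=h_m-h_n-h_{m+k}+h_{n+k}=\sum_{i=m}^{n-1}\ \sum_{j=i+1}^{i+k}(h_{j-1}-2h_j+h_{j+1}).$$

By Eq. B.7, Lemma C.3 and Eq. 4.6,

$$|\Delta-\Delta_0|\le\operatorname{tr}(K\Sigma)/m\le d\Lambda/1000.$$

The same telescoping identity, applied to the sequence $-\log j$, shows that the double sum of $\log\frac{j^2}{j^2-1}$ equals $\Lambda$. For $j\ge2$ we have $j^2\log\frac{j^2}{j^2-1}\le4\log\frac43<1.16$. Theorem 4.5 therefore gives

$$\Delta_0\ge\frac{d\Lambda}{410\cdot1.16}\ge\frac{d\Lambda}{500},$$

and so $\Delta\ge d\Lambda/1000$.

For the upper bound put $n'=\min\{n,m+k\}$. Since $h_j$ is nonincreasing, $\Delta_0\le h_m-h_{n'}$. Also

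$$e^\Lambda\ge\frac{n(m+k)}{m(n+m+k)}\ge\frac{n'}{2m}.$$

By Lemma C.2, $\Delta_0\le d(\Lambda+\log(8/e))$, and hence $\Delta\le2d(\Lambda+1)$. Eq. 4.7 now follows from Theorem 4.1, with $c=3\cdot10^{-9}<1/(288\cdot10^6)$. ∎

*Proof of Corollary 4.4.* Consider the optimal Gaussian attack of Mor et al. (2020), which sets the sample mean $\bar X$ equal to $\bar Y$ and draws fresh residuals. The difference $\bar X-\bar A$ has covariance $(\frac1n+\frac1k)\Sigma$ for genuine samples and $(\frac1m+\frac1k)\Sigma$ for forged ones. The ratio of the two is $e^\Lambda$, and their Corollary 4.3 is the statement that

$$\mathcal E_{\rm Gauss}=\tfrac12\Big(1-\mathrm{TV}\big(\mathcal N(0,I_d),\mathcal N(0,e^\Lambda I_d)\big)\Big).$$

These two Gaussians have Bhattacharyya coefficient $\cosh(\Lambda/2)^{-d/2}$. By Cauchy–Schwarz, $1-\mathrm{TV}$ is at least half the square of this coefficient. So

$$4\,\mathcal E_{\rm Gauss}\ge\cosh(\Lambda/2)^{-d}\ge\exp\big(-\tfrac d2\min\{\Lambda,\Lambda^2\}\big),$$

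and the first claim follows from Eq. 4.7.

Now use the same attack under the prior $\mathcal N(0,\sigma^2I_d)$. Under both hypotheses, the residuals are independent of $(\bar A,\bar X-\bar A)$ and have the same law. The law of $\bar A$ is also the same under both. As $\sigma\to\infty$, the canonical correlations of the Gaussian pair $(\bar A,\bar X-\bar A)$ tend to zero, so its total variation distance from the product of its marginals tends to zero. The distance between the hypotheses thus tends to the distance between the two laws of $\bar X-\bar A$. This proves the second claim. ∎

## D THEOREM AND PROOF FOR SEC. 4.3

The following lemma is due to Axelrod et al. (2024). We include its short proof.

**Lemma D.1.** *Uniformly shuffle $m'$ independent draws from $p$ with $r$ independent draws from $q$. The result is within total variation $r\sqrt{\chi^2(q\|p)/(2m')}$ of $m'+r$ independent draws from $p$.*

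*Proof.* Write $\chi^2=\chi^2(q\|p)$, and let $F,F'$ be independent uniform $r$-subsets of the positions. The second moment of the likelihood ratio is $\mathbb E(1+\chi^2)^{|F\cap F'|}$. A convex function has no larger mean under a hypergeometric law than under the corresponding binomial law (Hoeffding, 1963, Theorem 4). The second moment is therefore at most $(1+\frac{r\chi^2}{m'+r})^r\le e^{r^2\chi^2/m'}$. Apply (F6). ∎

*Proof of Theorem 4.6.* For $m=1$ the claim is trivial once $C\ge2$, so assume $m\ge2$. Put $r=n-m$, $\ j=\lfloor m/2\rfloor$ and $\lambda=1+2\lceil\log_2(2d)\rceil$. Lemma C.2 gives $\alpha_j\le7d/m$.

*The attack.* Let $Y'$ be the first $j$ leaked observations. The attacker draws $\theta_0$ from the posterior given $Y'$ and sets $f_0=f(\cdot-\theta_0)$. Let $W=\Theta-\theta_0$, so that the true source density is $f_\Theta=f_0(\cdot-W)$. The conditional law $\mu$ of $W$ given $(Y',\theta_0)$ is log-concave and known to the attacker. Define

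$$\psi_x(u)=\min\{f_0(x-u),f_0(x+u)\},\qquad g(x)=\max\big\{y\ge0:\ \mu\{u:\psi_x(\lambda u)\ge y\}\ge\tfrac23\big\}.$$

The function $\psi_x$ is even and log-concave, and $\psi_x\le f_0(x)$. Hence $g\le f_0$. The attacker draws $r$ points from $g/\int g$, or arbitrary points if $\int g=0$. It shuffles them with the other $m-j$ leaked observations, and appends the result to $Y'$.

*Step 1: $g$ is close to $f_\Theta$.* Let $\eta(u)=\|\sqrt f-\sqrt{f(\cdot+u)}\|_2$. This function is even, and $\eta(\lambda u)\le\lambda\eta(u)$ by the triangle inequality. The pairs $(\Theta,Y')$ and $(\theta_0,Y')$ have the same law. Comparing both $f_\Theta$ and $f_0$ with $q_j(\cdot|Y')$, and using (F6) and Eq. C.1, we get $\mathbb E\,\eta(W)^2\le4\alpha_j$. Now put

$$\omega(x)=\int\Big(\sqrt{f_0(x)}-\sqrt{\psi_x(\lambda u)}\Big)^2d\mu(u).$$

Then

$$\mathbb E\int\omega\le2\,\mathbb E\,\eta(\lambda W)^2\le8\lambda^2\alpha_j.\tag{D.1}$$

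By the definition of $g$, we have $\mu\{u:\psi_x(\lambda u)\le g(x)\}\ge\frac13$. So $(\sqrt{f_0}-\sqrt g)^2\le3\omega$. Thus $\kappa=\|\sqrt g-\sqrt{f_\Theta}\|_2^2$ satisfies

$$\mathbb E\kappa\le48\lambda^2\alpha_j+8\alpha_j\le56\lambda^2\alpha_j.\tag{D.2}$$

*Step 2: $g$ rarely overshoots.* Let $\nu=\int_{\{g>4f_\Theta\}}g$. Condition on $(Y',\theta_0)$ and fix $x$ with $g(x)>0$. The set $C_x=\{u:\psi_x(\lambda u)\ge g(x)/4\}$ is symmetric and convex, with measure $z=\mu(C_x)\ge\frac23$. Outside $C_x$, the integrand defining $\omega(x)$ is at least $f_0(x)/4$. Hence $g(x)(1-z)\le4\omega(x)$.

If $g(x)>4f_\Theta(x)$, then $\psi_x(W)<g(x)/4$, which means that $W\notin\lambda C_x$. By (F5), this has probability at most $(1-z)2^{-(\lambda-1)/2}\le(1-z)/d$. Integrating over $x$ and using Eq. D.1,

$$\mathbb E\nu\le32\lambda^2\alpha_j/d.\tag{D.3}$$

*Step 3: shuffling.* Condition on $(\Theta,A,Y',\theta_0)$ and suppose that $\kappa\le\frac14$. Let $\tilde g=\min\{g,4f_\Theta\}$. Then $\|\sqrt{\tilde g}-\sqrt{f_\Theta}\|_2^2\le\kappa$, so $\int\tilde g\ge\frac14$. The density $\tilde q=\tilde g/\int\tilde g$ is within total variation $4\nu$ of $g/\int g$. Since $(\sqrt{\tilde g}+\sqrt{f_\Theta})^2\le9f_\Theta$,

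$$\chi^2(\tilde q\,\|\,f_\Theta)=\frac{\operatorname{Var}_{f_\Theta}(\tilde g/f_\Theta)}{(\int\tilde g)^2}\le16\int\frac{(\tilde g-f_\Theta)^2}{f_\Theta}\le144\,\kappa.$$

Replace the $r$ added points by draws from $\tilde q$, and apply Lemma D.1 with $m'=m-j\ge m/2$. The shuffled block is then within total variation $4r\nu+12r\sqrt{\kappa/m}$ of a genuine block.

The first block $Y'$ is genuine. Averaging, the distance between the genuine and forged laws of $(A,X)$ is at most

$$\Pr[\kappa>\tfrac14]+4r\,\mathbb E\nu+12r\sqrt{\mathbb E\kappa/m}=O\Big(\frac{\lambda^2d}{m}+\frac{r\lambda^2}{m}+\frac{r\lambda\sqrt d}{m}\Big),$$

by Markov's inequality and Eqs. D.2 and D.3. Since $\lambda=O(\log(2d))$ and $\lambda=O(\sqrt d)$, Eq. 4.9 follows. ∎

## E THEOREM AND PROOF FOR SEC. 4.4

*Proof of Theorem 4.7.* Each observation has a hidden precision, uniform on $\{1,2\}$. Given its precision $\tau$, it has law $\mathcal N(\theta,I_d/\tau)$. Let $P_j$ denote the sum of $j$ independent precisions.

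*Recovering the precisions.* For $i\ne l$, the quantity $|Y_i-Y_l|^2/d$ equals $1/\tau_i+1/\tau_l\in\{1,\frac32,2\}$ multiplied by a variable with law $\chi_d^2/d$. That variable is within $\frac18$ of $1$ except with probability at most $2e^{-d/512}$. So, except with probability at most $m^2e^{-d/512}$, rounding recovers all the sums $1/\tau_i+1/\tau_l$. For $m\ge3$ these sums determine the precisions. At this cost in total variation, we may assume that the attacker knows them.

*The attack.* We use a weighted version of the Gaussian attack of Mor et al. (2020). The attacker computes $P=\sum_{i\le m}\tau_i$ and $\bar Y=\sum_i\tau_iY_i/P$. If $P\notin[n,2n]$, it outputs a fixed sample. Otherwise it draws $\tau'_1,\dots,\tau'_n$ from the law of $n$ independent precisions conditioned to have sum $P$. It then draws independent vectors $W_i\sim\mathcal N(0,I_d/\tau_i')$ and outputs

$$X_i'=W_i-\bar W+\bar Y,\qquad\bar W=\sum_i\tau_i'W_i/P.$$

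Given all the precisions, $\bar W$ is independent of $(W_i-\bar W)_i$, and both $\bar W$ and $\bar Y-\theta$ have law $\mathcal N(0,I_d/P)$. So, given $\theta$ and $P\in[n,2n]$, the output has exactly the law of a genuine sample conditioned on $P_n=P$. The distance between the genuine and forged laws is therefore at most $\mathrm{TV}(P_m,P_n)$.

*Comparing the total precisions.* The variable $P_m-m$ is binomial with parameters $m$ and $\frac12$. Its law is unimodal with largest mass at most $1/\sqrt m$, so a unit shift moves it by at most $1/\sqrt m$ in total variation. The variable $P_n$ is obtained from $P_m$ by adding an independent integer between $0$ and $2(n-m)$. Hence $\mathrm{TV}(P_m,P_n)\le2(n-m)/\sqrt m$. Adding the cost of recovering the precisions, and using $\mathcal E\ge\frac12(1-\mathrm{TV})$, gives Eq. 4.10. ∎
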